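\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Aug}{Aug}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[The grand coalition in large markets]{On the formation of the grand coalition in large markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
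\subjclass[2020]{Primary 91A12; Secondary 91B24, 60C05}

\begin{abstract}
We ask from which states domination leads a large market to its core. We consider transferable-utility markets with \(n\) traders, a fixed number \(\ell\) of commodities, uniformly smooth and strongly concave utilities, an interior equilibrium, and independent bounded endowments with bounded densities. The following holds with probability tending to one. The core has only \(n^{1+\ell/4+o(1)}\) facets. If a prescribed set of traders is paid above the competitive payoff and the others below it, by margins that are not exponentially small, then domination by a core element has a sharp threshold at \((1+\ell/4)\log_2 n\) overpaid traders. If the state results from i.i.d.\ bounded shocks with a bounded density, and successive dominations may not harm the initially aggrieved coalitions, then two rounds suffice when the share of underpaid traders is above \(\ell/(\ell+2)\), and do not when it is below. Below half of this value, no subexponential number of rounds suffices, although the state is not in a blind spot.
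\end{abstract}

\maketitle

\section{Introduction}

Edgeworth~\cite{edgeworth} explained competitive prices by recontracting: groups of traders keep replacing the current agreement by one that they prefer and can enforce. The theory of core convergence describes where this process can stop. In smooth regular economies, the core approaches the competitive outcomes at a rate inversely proportional to the number of traders (Debreu~\cite{debreu}, Cheng~\cite{cheng}), and Anderson~\cite{anderson} obtained a quadratic rate for a suitable measure of the gap. These results do not say whether recontracting can get there.

\medskip

Laplace Mermoud~\cite{steady} turned this second question into a definition. The grand coalition \emph{forms} from an initial state if this state belongs to the core or is dominated by a core element, in the sense of von Neumann and Morgenstern~\cite{vnm}. He characterized one obstruction, the \emph{blind spots}, in which every domination harms some aggrieved coalition. For the market games of Shapley and Shubik~\cite{shapleyshubik}, he left open how to tell from the endowments and the utilities whether the grand coalition forms.

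\medskip

Earlier work gives answers of a different nature. Grabisch and Sudh\"olter~\cite{grabisch} characterized, by a finite nested balancedness condition, the games whose core dominates every other imputation. The core is known to be stable in certain non-atomic glove markets (Einy, Holzman, Monderer and Shitovitz~\cite{einy}), and Hart~\cite{hart} related the stable sets of large markets to cartels. When the intermediate states are unconstrained, a nonempty core can be reached in at most \(n-1\) blocking steps (B\'eal, R\'emila and Solal~\cite{beal}). It also attracts the gradient flow of the total dissatisfaction~\cite{cohesion}.

\medskip

In this paper, we answer the question for large markets with \(\ell\) commodities, smooth and strongly concave utilities, an interior equilibrium, and independent endowments with bounded densities. The exact assumptions are in Definition~\ref{def: dispersed}, and all the results hold with probability tending to one. Call \emph{winners} the players who initially receive more than their competitive payoff, and \emph{losers} those who receive less. We find two sharp thresholds.

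\medskip

The first one is logarithmic. Among the \(2^n\) coalitions, only \(n^{1+\ell/4+o(1)}\) can afford a core element, and the number of facets of the core has the same exponent. Consider a set of winners chosen independently of the market, and payments that are not exponentially close to the competitive ones. The grand coalition forms when the number of winners is less than about \((1+\ell/4)\log_2 n\), and does not form when it is larger. It also fails to form from the initial state proposed in~\cite{steady}, the equal division of the gains from trade.

\medskip

The second threshold is linear. We draw the initial state by adding i.i.d.\ bounded shocks with a bounded density to the competitive payoffs. We allow several rounds of domination, provided that no initially aggrieved coalition is ever paid less than at the start. Two rounds suffice if the share of losers exceeds \(\ell/(\ell+2)\), and do not if it is smaller. If it is smaller than \(\ell/(2\ell+4)\), the core is at least exponentially many rounds away. None of these states lies in a blind spot. Neither threshold depends on the utilities or on the distributions of the endowments.

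\medskip

The proofs connect markets with random number partitioning, studied by Karmarkar, Karp, Lueker and Odlyzko~\cite{kklo}, by Borgs, Chayes and Pittel~\cite{bcp} and, for vectors, by Costello~\cite{costello}. Borgs, Chayes, Mertens and Nair~\cite{bcmn} proved that a \emph{fixed} number of partitions with neighbouring costs behave as if they were independent. We borrow from~\cite{bcp,bcmn} the Fourier representation and the distinction between typical and atypical tuples of partitions. The core has dimension \(n-1\), so we need the joint geometry of \emph{polynomially many} partitions. We obtain it from a comparison principle: adding a small independent noise to each partition changes no statistic of bounded degree appreciably.

\medskip

Section~\ref{sec: prelim} presents the model. Section~\ref{sec: which} relates domination to the coalitions that almost do not trade with the outside, and Section~\ref{sec: autarkic} studies these coalitions. Section~\ref{sec: facets} describes the facets of the core. Section~\ref{sec: applications} establishes the two thresholds.

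\section{Preliminaries}\label{sec: prelim}

A \emph{game} on \(N=\{1,\dots,n\}\) is a function \(v:2^N\to\R\) with \(v(\emptyset)=0\). A \emph{coalition} is a nonempty subset of \(N\), and it is \emph{proper} if it differs from \(N\). For numbers or vectors indexed by the players, \(x(S)\) denotes their sum over \(S\). A \emph{state} is a vector \(x\in\R^N\) with \(x(N)=v(N)\). A coalition \(S\) is \emph{aggrieved} at \(x\) if \(x(S)<v(S)\). The \emph{core} \(C(v)\) consists of the states at which no coalition is aggrieved. A state \(y\) \emph{dominates} \(x\) via \(S\) if \(y(S)\le v(S)\) and \(y_i>x_i\) for all \(i\in S\).

\begin{definition}[Laplace Mermoud~\cite{steady}] \leavevmode\newline
The grand coalition \emph{forms} from \(x\) if \(x\) is in the core or is dominated by a core element. The \emph{augmentation cone} \(\Aug(x)\) is the set of states \(y\) such that \(y(S)\ge x(S)\) for every \(S\) aggrieved at \(x\). A state \(x\notin C(v)\) lies in a \emph{blind spot} if no \(y\in\Aug(x)\) pays strictly more than \(x\) to all the members of some aggrieved coalition.
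\end{definition}

These notions are the two ends of a single scale.

\begin{definition}
A \emph{negotiation} of \(j\) rounds from \(x\) is a sequence \(x=x^0,x^1,\dots,x^j\) of states of \(\Aug(x)\), each dominating the previous one, with \(x^j\in C(v)\). We denote by \(\tau(x)\) the least number of rounds of a negotiation, or \(\infty\) if there is none.
\end{definition}

Since \(C(v)\subseteq\Aug(x)\), the grand coalition forms if and only if \(\tau(x)\le1\). In a blind spot, we have \(\tau(x)=\infty\).

\begin{definition}[Shapley and Shubik~\cite{shapleyshubik}] \leavevmode\newline
In a \emph{market}, each player \(i\) has an endowment \(a^i\in\R^\ell_+\) and a continuous concave utility \(u^i:\R^\ell_+\to\R\). The associated \emph{market game} is
\[
v(S)=\max\Big\{\sum_{i\in S}u^i(y^i)\ \Big|\ y^i\in\R^\ell_+,\ y(S)=a(S)\Big\}.
\]
\end{definition}

We fix \(\ell\ge1\), a compact convex set \(B\subseteq\R^\ell_+\) and \(\kappa\in(0,1)\), and we let \(n\) grow.

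\begin{definition}\label{def: dispersed}
A \emph{smooth dispersed market} has deterministic utilities and random endowments such that
\begin{itemize}
\item[\(\circ\)] the \(a^i\) are independent, lie in \(B\), and have densities bounded by \(1/\kappa\);
\item[\(\circ\)] each \(u^i\) is of class \(C^2\) near \(B\), and the eigenvalues of \(-\nabla^2u^i\) lie in \([\kappa,1/\kappa]\) on \(B\);
\item[\(\circ\)] for all endowments in the supports, \(v(N)\) is attained by an allocation \((y^i)_{i\in N}\) such that \(B\) contains the ball of radius \(\kappa\) around each \(y^i\).
\end{itemize}
\end{definition}

For instance, take finitely many types of players, with utilities \(\sum_j\alpha_j\sqrt{y_j}\), \(\alpha_j>0\), and endowments uniformly distributed on boxes inside the open orthant. The boxes may be arbitrarily small. From now on, \(v\) is the game of a smooth dispersed market.

\medskip

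The letters \(c\) and \(C\) denote positive constants that do not depend on \(n\) and may change from line to line, and \(n\) is assumed large. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. It holds \emph{with overwhelming probability} (w.o.p.) if the probability of its complement decreases faster than any power of \(n\). Our statements concern arbitrary sequences of data, so their error terms are uniform in these data. We write \(|\cdot|\) for the Euclidean norm or the cardinality, and \(\|\cdot\|\) for the operator norm.

\medskip

Besides the inequalities of Chernoff and Hoeffding, we use two standard results.
\begin{itemize}
\item[\(\circ\)] (Tropp~\cite[Theorem~1.4]{tropp}.) Let \(X_j\) be independent centered symmetric matrices of size \(h\), with \(\|X_j\|\le R\) and \(\|\sum\E X_j^2\|\le s^2\). Then \(\|\sum X_j\|\ge t\) with probability at most \(2h\exp(-t^2/(2s^2+2Rt/3))\).
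\item[\(\circ\)] (Vershynin~\cite[Theorem~5.39]{vershynin}.) With probability at least \(1-2e^{-ct^2}\), all the singular values of an \(n\times h\) matrix of independent uniform signs, \(h\le n\), are within \(C\sqrt h+t\) of \(\sqrt n\).
\end{itemize}

\section{Which coalitions can enforce a core element?}\label{sec: which}

A coalition \(S\) is \emph{exact} if some core element pays it exactly \(v(S)\). A core element can only dominate via an exact proper coalition. We therefore need to locate these coalitions.

\medskip

By strict concavity, the allocation \((y^i)\) of Definition~\ref{def: dispersed} is the only optimal one. It is thus a continuous function \(y^i(b)\) of the total endowment \(b=a(N)\). The gradients \(\nabla u^i(y^i)\) are all equal to the same price vector \(p\). We define the \emph{net trades}, the \emph{competitive payoffs} and the \emph{loss} of a coalition that leaves the market by
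\[
d_i=a^i-y^i,\qquad z_i=u^i(y^i)+p\cdot d_i,\qquad Q(S)=z(S)-v(S).
\]
We have \(d(N)=0\) and \(z(N)=v(N)\). The following estimate is the usual source of quadratic rates in core convergence (compare~\cite{anderson}). It shows in particular that \(z\in C(v)\).

\begin{lemma}\label{lem: loss}
For every coalition \(S\), we have \(c\,|d(S)|^2/|S|\le Q(S)\le C\,|d(S)|^2/|S|\).
\end{lemma}

\begin{proof}
Let \(\psi_i(h)=u^i(y^i)+p\cdot h-u^i(y^i+h)\). Then \(Q(S)\) is the minimum of \(\sum_{i\in S}\psi_i(h_i)\) subject to \(h(S)=d(S)\) and \(y^i+h_i\in\R^\ell_+\). If \(y^i+h\in B\), we have \(\kappa|h|^2/2\le\psi_i(h)\le|h|^2/(2\kappa)\). For the upper bound, take \(h_i=d(S)/|S|\) if \(|d(S)|\le\kappa|S|\). Otherwise take \(h_i=d_i\), which gives \(Q(S)\le C|S|\).

By convexity, \(\psi_i(h)\ge\kappa^2|h|/2\) when \(|h|\ge\kappa\). Hence \(\psi_i(h)\ge q\cdot h-|q|^2/(2\kappa)\) for all feasible \(h\) and all \(|q|\le\kappa^2/2\). Summing over \(S\) with \(q=c\,d(S)/|S|\) and \(c\) small yields the lower bound.
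\end{proof}

\begin{example}\label{ex: replica}
Let \(\ell=1\) and \(u^i(y)=\sqrt y\). Suppose that half of the players own exactly one unit and the others exactly three units, so that the market is not dispersed. A buyer and a seller form a coalition with no loss. Hence \(z\) dominates every state that has a loser on each side, and the grand coalition can form with as many as \(n-2\) winners. Theorem~\ref{th: one-round} will show that an arbitrarily small fixed dispersion of the endowments lowers this number to about \(\frac54\log_2n\).
\end{example}

In a dispersed market, no proper coalition is exactly autarkic, but some are exponentially close to it. The relevant scales and exponent are
\[
\delta_\alpha=\sqrt n\,\big(n^\alpha2^{-n}\big)^{1/\ell}\qquad\text{and}\qquad\theta=1+\frac\ell4.
\]
We will see that about \(n^\alpha\) coalitions satisfy \(|d(S)|\le\delta_\alpha\), and that exactness stops at \(\alpha=\theta\). To each set \(S\), we associate the sign vector \(\xi^S=2\cdot\one^S-\one^N\), where \(\one^S\) is the indicator vector of \(S\). If \(\sigma(N)=0\), then \(\sigma(S)=\langle\xi^S,\sigma\rangle/2\).

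\section{Almost autarkic coalitions}\label{sec: autarkic}

We will later treat the initial state as an additional commodity, so we work in a slightly more general setting. In this section, the \(a^i\) are independent vectors of \(\R^k\), uniformly bounded and with uniformly bounded densities. Their sum \(b\) lies in a set \(\mathfrak B\) of volume at most \(Cn^k\). We let \(d_i=a^i-y^i(b)\), where the \(y^i\) are uniformly bounded measurable maps on \(\mathfrak B\) with \(\sum_iy^i(b)=b\). For \(q\in\R^k\), we write \(Dq=(q\cdot d_i)_{i\in N}\).

\medskip

The \(d_i\) are dependent, but \(b\) can be frozen at a polynomial cost. Indeed, given all the \(a^i\) but one, \(b\) has a bounded density. For every player \(j\) and every measurable \(h\ge0\), this gives
\begin{equation}\label{eq: freeze}
\E\,h\big(b,(a^i)_{i\ne j}\big)\le C\int_{\mathfrak B}\E\,h\big(b',(a^i)_{i\ne j}\big)\,db'.
\end{equation}

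\begin{lemma}\label{lem: spread} \leavevmode
\begin{enumerate}
\item[(a)] For every \(\gamma>0\), there is \(c>0\) such that w.o.p., for every unit vector \(q\), fewer than \(\gamma n\) players satisfy \(|q\cdot d_i|\le c\).
\item[(b)] For all \(t\in\R^k\) and \(s\in\R\), we have \(\E|\cos(t\cdot a^i+s)|\le\exp(-c\min\{|t|^2,1\})\). The modulus of the characteristic function of \(a^i\) obeys the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector \(q\), the variable \(q\cdot a^i\) is bounded and has a bounded density. By~\eqref{eq: freeze}, the probability that \(\gamma n\) players satisfy \(|q\cdot d_i|\le2c\) is at most \(Cn^k2^n(Cc)^{\gamma n-1}\). This is exponentially small if \(c\) is small. A net of bounded size on the sphere gives~(a).

The probability that \(t\cdot a^i+s\) is at distance less than \(c'\min\{|t|,1\}\) from \(\pi\mathbb Z\) is at most \(Cc'\), hence at most \(1/2\) for small \(c'\). This proves the first claim of~(b). The second follows because the modulus equals \(\E\cos(t\cdot a^i+s)\) for some \(s\).
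\end{proof}

We fix a deterministic set \(L\subsetneq N\) of size \(m\ge cn\), and let \(\calH\) be the family of its nonempty subsets. When \(m=n-1\), this family contains exactly one member of each pair of complementary proper coalitions.

\begin{definition}
A \emph{window} is a deterministic measurable set \(\Omega\subseteq\R^k\), contained in the ball of radius \(e^{-cn}\) around the origin, with \(\vol\Omega\le n^C2^{-m}\). A \emph{statistic} is a random variable
\[
F=\sum_{s=0}^r\ \sum_{S_1,\dots,S_s\in\calH\text{ distinct}}F_{S_1,\dots,S_s}\big(d(S_1),\dots,d(S_s)\big),
\]
where \(r\) does not depend on \(n\), and the \(F_{S_1,\dots,S_s}\) are deterministic measurable functions, bounded by \(n^r\), that vanish outside \(\Omega^s\) for a common window \(\Omega\).
\end{definition}

Sums and products of statistics are statistics. For a constant \(J\ge1\), the \emph{noisy model} replaces \(d(S)\) by
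\[
d'(S)=d(S)+n^{-J}g_S,\qquad S\in\calH,
\]
where the \(g_S\) are standard Gaussian vectors, independent of each other and of the \(a^i\). In this section, a prime denotes the noisy version of an object. The noise is far larger than any window, and it makes the coalitions independent given the \(a^i\). Yet statistics do not detect it.

\begin{lemma}\label{lem: transfer}
Let \(F\) be a statistic and \(A>0\). For all large \(J\), we have \(\E F-\E F'=O(n^{-A})\) and \(\E F'^2\le n^C\). In particular, if \(\beta_n\ge1\) is deterministic and \(F'\le\beta_n\) w.o.p.\ for every \(J\), then \(\E F\le2\beta_n\).
\end{lemma}

\begin{proof}
Consider distinct \(S_1,\dots,S_s\in\calH\) with linearly independent indicator vectors. These are also independent of \(\one^N\), because \(L\ne N\). Choose \(s+1\) players on which the \(s+1\) vectors have a nonzero minor, which is an integer, and condition on the other players. We see that \((a(S_1),\dots,a(S_s),b)\) has a density \(f\le C\). The density of \((d(S_1),\dots,d(S_s))\) is then
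\begin{equation}\label{eq: density}
\tilde f(w)=\int_{\mathfrak B}f\Big(\big(w_j+\textstyle\sum_{i\in S_j}y^i(b)\big)_{j\le s},\,b\Big)\,db\le Cn^k.
\end{equation}
The noisy density is a convolution of \(\tilde f\) and has the same bound.

\medskip

Call a tuple \emph{regular} if each of the \(2^s\) atoms that it cuts in \(L\) has at least \(m/2^{s+1}\) players. From an irregular tuple of distinct coalitions, extract a maximal linearly independent subtuple, of length \(s_0\). The other coalitions are unions of its atoms, so it determines the tuple up to a bounded number of choices. The subtuple is itself irregular. This is clear if \(s_0=s\). If \(s_0<s\), one of its atoms must be empty, because a linear form mapping \(\{0,1\}^{s_0}\) into \(\{0,1\}\) is zero or a coordinate. By Hoeffding's inequality, there are at most \(2^{s_0m}e^{-cn}\) irregular tuples of length \(s_0\). By~\eqref{eq: density}, a linearly independent one falls in \(\Omega^{s_0}\) with probability at most \(n^C2^{-s_0m}\). The irregular tuples thus contribute an exponentially small amount in both models.

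\medskip

A regular tuple is linearly independent. At \((t_1,\dots,t_s,t_0)\), the Fourier transform of \(f\) is bounded by \(\Phi_0(t_0)\prod_j\Phi_j(t_0+t_j)\). Here \(\Phi_0\) is the product of the moduli of the characteristic functions of the players in none of the coalitions, and \(\Phi_j\) is the product over the players in \(S_j\) only. Each product has at least \(cn\) factors. Apply Plancherel's theorem to two of them, and Lemma~\ref{lem: spread}(b) to the others. The integral of each product is at most \(C\), and at most \(Ce^{-cn}\) outside the unit ball. By Fourier inversion,
\[
|f(w)-f(\bar w)|\le C|w-\bar w|+Ce^{-cn}.
\]
So the noise changes \(\tilde f\) by at most \(Cn^k(n^{-J}+e^{-cn})\), uniformly. Multiplying by \(2^{sm}n^r(\vol\Omega)^s\), we get \(|\E F-\E F'|\le n^{C-J}\), with \(C\) independent of \(J\).

\medskip

The same bounds give \(\E|F'|\le n^C\), which we may apply to \(F^2\). The last claim follows by the Cauchy--Schwarz inequality.
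\end{proof}

Let \(\chi\) be the density of \(n^{-J}g_S\). It is even, and its maximum and its Lipschitz constant are polynomial in \(n\). Given the \(a^i\), the density of \(d'(S)\) on a window is therefore
\begin{equation}\label{eq: flat}
\chi(d(S))+O(e^{-cn}).
\end{equation}
We set \(\rho=2^{-m}\sum_{S\subseteq L}\chi(d(S))\).

\begin{lemma}\label{lem: intensity}
Fix \(R>0\). For every \(J\), the following holds w.o.p., with constants independent of \(J\).
\begin{enumerate}
\item[(a)] We have \(\rho\le Cn^{-k/2}\). If \(|d(L)|\le R\sqrt n\), we have \(\rho\ge cn^{-k/2}\).
\item[(b)] If \(m=n-1\), then \(2^{-m}\sum_{S\subseteq L}\chi(d(S))\,\xi^S(\xi^S)^\top=\rho\,(I-H+E)\), where \(H\) is positive semidefinite of rank at most \(k\) and \(\|E\|\le C(\log n)^4/n\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(s_i=t\cdot d_i/2\), \(t_0=\log n/\sqrt n\) and \(d\nu(t)=(2\pi)^{-k}\exp(-n^{-2J}|t|^2/2)\,dt\). For a deterministic set \(U\) of at least \(cn\) players, \eqref{eq: freeze} and Lemma~\ref{lem: spread}(b) give
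\[
\E\int_{|t|>t_0}\prod_{i\in U}|\cos s_i|\,d\nu(t)\le n^{O(1)}e^{-c(\log n)^2}.
\]
By Markov's inequality, these tails are w.o.p.\ smaller than any power of \(n\), for all the \(O(n^2)\) sets \(U\) used below. We neglect them. Fourier inversion gives
\[
\rho=\int\cos\big(t\cdot d(L)/2\big)\prod_{i\in L}\cos s_i\,d\nu(t).
\]
For \(|t|\le t_0\), the product equals \((1+o(1))\exp(-t^\top\Gamma_Lt/2)\), with \(\Gamma_L=\frac14\sum_{i\in L}d_id_i^\top\). By Lemma~\ref{lem: spread}(a), the eigenvalues of \(\Gamma_L\) are of order \(n\). Up to \(o(n^{-k/2})\), the number \(\rho\) is thus the value at \(d(L)/2\) of the centered Gaussian density with covariance \(\Gamma_L\). This proves~(a).

\medskip

Let \(m=n-1\), so that \(|d(L)|\le C\). Complementation changes the signs of \(d(S)\) and \(\xi^S\), so the matrix in~(b) is an average over all \(S\subseteq N\). Its diagonal entries equal \(\rho=\int\prod_{h\in N}\cos s_h\,d\nu\), and its entry \((i,j)\) for \(i\ne j\) is
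\[
-\int\sin s_i\sin s_j\prod_{h\ne i,j}\cos s_h\,d\nu(t).
\]
Up to the tails, it is therefore \(\rho\) times a weighted average, over \(|t|\le t_0\), of the matrices \(I+\diag(\tan^2s_i)-(\tan s)(\tan s)^\top\), where \(\tan s=(\tan s_i)_{i\in N}\). Each of them is within \(Cnt_0^4\) of \(I-ss^\top\) in norm. Since \(s\) stays in the range of \(D\), this proves~(b).
\end{proof}

For a window \(\Omega\), let \(Z\) be the number of \(S\in\calH\) with \(d(S)\in\Omega\), and let
\[
K=2^mn^{-k/2}\vol\Omega.
\]

\begin{lemma}\label{lem: count}
We have \(\E Z\le CK+o(1)\). If \(K\ge n^c\), then for every fixed \(R\),
\[
\P(Z=0)\le\P\big(|d(L)|>R\sqrt n\big)+o(1).
\]
If moreover \(m\ge n-\sqrt n\), then \(Z\ge cK\) w.h.p.
\end{lemma}

\begin{proof}
By~\eqref{eq: flat}, the conditional mean of \(Z'\) is \(\mu=n^{k/2}\rho K+O(e^{-cn})\). It is always polynomially bounded, so Lemmas~\ref{lem: transfer} and~\ref{lem: intensity} give the first claim.

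Let \(K\ge n^c\). By Chernoff's inequality, there are constants \(0<2c_1<C_1\), independent of \(J\), such that w.o.p.\ \(Z'\le C_1K\), and \(Z'\ge2c_1K\) unless \(|d(L)|>R\sqrt n\). By Lemma~\ref{lem: transfer}, for every fixed \(r\),
\[
\E\Big(1-\frac Z{C_1K}\Big)^{2r}\le\Big(1-\frac{2c_1}{C_1}\Big)^{2r}+\P\big(|d(L)|>R\sqrt n\big)+o(1).
\]
The left-hand side is at least \(\P(Z=0)\), and also at least \((1-c_1/C_1)^{2r}\,\P(Z\le c_1K)\). If \(m\ge n-\sqrt n\), then \(|d(L)|=|d(N\setminus L)|\le C\sqrt n\), so the probability on the right vanishes for large \(R\). Both claims follow, as \(r\) is arbitrary.
\end{proof}

The sign vectors of the coalitions in a window satisfy the \(k\) relations \(\langle\xi^S,Dq\rangle=2q\cdot d(S)\). The next lemma shows that, apart from these, they are evenly spread as soon as there are slightly more than \(n\) of them.

\begin{lemma}\label{lem: frame}
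Let \(m=n-1\). Let \(\Omega_0\subseteq\R^k\) be a fixed bounded set of positive volume whose uniform distribution has mean \(0\) and covariance \(I\). Let \(\Lambda\) be an invertible diagonal matrix such that \(\Omega=\Lambda\Omega_0\) is a window with \(K\ge cn^\alpha\), where \(\alpha>1\). Put
\[
\omega_S=\big(\xi^S,\Lambda^{-1}d(S)\big),\qquad V=\{(Dq,-2\Lambda q)\mid q\in\R^k\},
\]
and let \(\Pi\) be the orthogonal projection of \(\R^{n+k}\) onto \(V^\perp\). Then every \(\omega_S\) lies in \(V^\perp\) and, for \(0<\beta<\min\{1,(\alpha-1)/2\}\), we have w.h.p.
\[
\Big\|\frac1Z\sum_{S\in\calH,\ d(S)\in\Omega}\omega_S\omega_S^\top-\Pi\Big\|\le n^{-\beta}.
\]
\end{lemma}

\begin{proof}
The first claim restates the relations above. Let \(M\) be the sum of the \(\omega_S\omega_S^\top\), and consider the statistic
\[
F=\tr(ZI-M)^{2r}-kZ^{2r}.
\]
Since \(M\) vanishes on the \(k\)-dimensional space \(V\), the number \(F\) is the sum of the \(2r\)-th powers of the eigenvalues of \(ZI-M\) on \(V^\perp\). In particular, \(F\ge0\).

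\medskip

Choose \(\beta<\beta_1<\min\{1,(\alpha-1)/2\}\). By~\eqref{eq: flat}, Lemma~\ref{lem: intensity} and the choice of \(\Omega_0\), the conditional mean of \(M'\) is w.o.p.\ \(\mu(I-H)+O(Kn^{-\beta_1})\). Here \(H\) is padded with zeros, and \(\mu\), the conditional mean of \(Z'\), is of order \(K\). The summands of \(M'\) are conditionally independent, positive semidefinite and of norm at most \(2n\). The inequality of~\cite{tropp} thus applies with \(s^2\le CnK\). Together with Chernoff's inequality for \(Z'\), it gives w.o.p.
\[
Z'I-M'=\mu H+O(Kn^{-\beta_1}).
\]
All but \(k\) eigenvalues of this matrix are \(O(Kn^{-\beta_1})\). The remaining ones lie in \([-Z',Z']\), because \(H\) and \(M'\) are positive semidefinite. Hence \(F'\le n(CKn^{-\beta_1})^{2r}\) w.o.p. By Lemma~\ref{lem: transfer} and Markov's inequality, \(F\le n^2(CKn^{-\beta_1})^{2r}\) w.h.p. Since \(Z\ge cK\) w.h.p., it remains to take \(r>1/(\beta_1-\beta)\).
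\end{proof}

We now return to the market, with \(k=\ell\) and \(L=N\setminus\{n\}\). We put
\[
\calS_\alpha=\{S\in\calH\mid|d(S)|\le\delta_\alpha\}.
\]
For the ball of radius \(\delta_\alpha\), the number \(K\) is of order \(n^\alpha\). The last lemma will let us lower the payment of one of these coalitions while leaving the most sensitive ones untouched and barely affecting the others.

\begin{lemma}\label{lem: orthogonal}
Fix \(\eps\in(0,1)\) and \(\alpha\ge1\). Let \(\calL=\calS_{1-\eps}\cup\{N\}\), and let \(\Pi_S\) be the orthogonal projection onto \(\{\xi^R\mid R\in\calL\setminus\{S\}\}^\perp\). W.h.p., for all distinct \(S,T\in\calS_\alpha\),
\[
\frac n3\le|S|\le\frac{2n}3,\qquad|\Pi_S\xi^S|^2\ge\frac n2,\qquad|\langle\xi^T,\Pi_S\xi^S\rangle|\le n^{1/2+\eps}.
\]
\end{lemma}

\begin{proof}
Let \(\Gamma\) be the Gram matrix of the vectors \(\xi^R/\sqrt n\), \(R\in\calL\). Let \(j=\lceil4/\eps\rceil\) and \(P_S=I-\frac1n\sum_{R\in\calL\setminus\{S\}}\xi^R(\xi^R)^\top\). We claim that w.h.p.
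\begin{enumerate}
\item[(i)] \(\|\Gamma-I\|\le n^{-\eps/4}\);
\item[(ii)] \(|\langle\xi^T,\xi^S\rangle|\le n^{1/2+\eps/4}\) for all distinct \(S,T\in\calS_\alpha\cup\{N\}\);
\item[(iii)] \(|\langle\xi^T,P_S^j\xi^S\rangle|\le n^{1/2+\eps/4}\) for all distinct \(S,T\in\calS_\alpha\) with \(T\notin\calL\).
\end{enumerate}

We start with the noisy model. Given the endowments, the coalitions enter \(\calS'_\alpha\) independently, each with probability at most \(p_0=n^{O(1)}2^{-n}\). As in Lemma~\ref{lem: count}, we have \(|\calS'_\alpha|\le Cn^\alpha\) and \(|\calL'|\le Cn^{1-\eps}\) w.o.p.

\medskip

The Gram matrix of \(\one^N\) and \(h\) independent uniform sign vectors has the same law as that of \(h+1\) such vectors. For \(h\le Cn^{1-\eps}\), by~\cite{vershynin}, its normalization is at distance more than \(n^{-\eps/3}\) from \(I\) with probability at most \(2\exp(-cn^{1-2\eps/3})\). A union bound over the \(h\)-tuples of \(\calS'_\alpha\) costs a factor \((2^np_0)^h=\exp(O(n^{1-\eps}\log n))\). Hence \(\|\Gamma'-I\|\le n^{-\eps/3}\) w.o.p., and then \(\|P'_S\|\le1\) for all \(S\).

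\medskip

Let \(X=(\calS'_\alpha,\calL')\). Call \(T\) \emph{bad for} \(X\) if \(|\langle\xi^T,w\rangle|>|w|\log n\), where \(w\) is \(\one^N\), or is \(\xi^S\) or \((P'_S)^j\xi^S\) for some \(S\in\calS'_\alpha\). By Hoeffding's inequality, the expected number of bad coalitions is at most \(n^{O(1)}2^ne^{-(\log n)^2/2}\). Let \(X_T\) be \(X\) with \(T\) deleted. It is conditionally independent of the event \(T\in\calS'_\alpha\), and it equals \(X\) outside this event. Thus
\[
\P(T\in\calS'_\alpha\text{ and }T\text{ is bad for }X_T)\le2p_0\,\P(T\text{ is bad for }X).
\]
Summing over \(T\), we find that w.o.p.\ no \(T\in\calS'_\alpha\) is bad for \(X_T\). Deleting \(T\notin\calL'\) does not change \(P'_S\). So the noisy versions of~(ii) and~(iii) hold w.o.p.\ with the bound \(\sqrt n\log n\).

\medskip

Now \(n^{2r}\tr(\Gamma-I)^{2r}\) is a statistic. So are the sums of the \(2r\)-th powers of the scalar products in~(ii) and in~(iii), since they are polynomials of bounded degree in the indicators of \(\calS_\alpha\) and \(\calS_{1-\eps}\). In the noisy model, each of the three is w.o.p.\ a sum of at most \(Cn^{2\alpha}\) powers of quantities that we have just bounded. By Lemma~\ref{lem: transfer} and Markov's inequality, the bounds hold w.h.p.\ without noise, up to a factor \(n^{(\alpha+1)/r}\). A large \(r\) proves the claim.

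\medskip

The bound on \(|S|\) follows from~(ii) with \(T=N\). By Lemma~\ref{lem: count}, \(|\calL|\le n^{1-\eps}\log n\) w.h.p. Then (i) and~(ii) give
\[
n-|\Pi_S\xi^S|^2\le\frac2n\sum_{R\in\calL\setminus\{S\}}\langle\xi^R,\xi^S\rangle^2=o(n).
\]
Finally, \(P_S\) is the identity on the range of \(\Pi_S\), and by~(i) it has norm at most \(n^{-\eps/4}\) on the kernel. Hence \(\|P_S^j-\Pi_S\|\le1/n\), and~(iii) gives the last bound for \(T\notin\calL\). For \(T\in\calL\), the scalar product is zero.
\end{proof}

\section{Facets}\label{sec: facets}

We first show that a core element is a competitive payoff computed at a slightly wrong price, up to a much smaller error. What matters for us is the gap between these two scales.

\begin{proposition}\label{prop: location}
Fix \(\eps\in(0,1)\). W.h.p., every core element can be written \(z+Dq+w\), with
\[
|q|\le C\delta_{1+\eps}/n\qquad\text{and}\qquad|w|\le C\delta_{1+\eps}^2/n.
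\]
In particular, its distance to \(z\) is less than \(n^22^{-n/\ell}\).
\end{proposition}

\begin{proof}
Let \(\delta=\delta_{1+\eps}\) and \(z+\sigma\in C(v)\). We have \(-Q(S)\le\sigma(S)\le Q(N\setminus S)\). By Lemmas~\ref{lem: loss} and~\ref{lem: orthogonal}, \(|\sigma(S)|\le C\delta^2/n\) for all \(S\in\calS_{1+\eps}\). Apply Lemma~\ref{lem: frame} to the ball \(\Omega_0\) of radius \(\sqrt{\ell+2}\), with \(\Lambda=\delta I/\sqrt{\ell+2}\). For some \(q\), we have \(\Pi(\sigma,0)=(\sigma-Dq,2\Lambda q)\). Since \(\langle\omega_S,\Pi(\sigma,0)\rangle=2\sigma(S)\), we obtain
\[
\frac12\big(|\sigma-Dq|^2+4|\Lambda q|^2\big)\le\frac1Z\sum_{S\in\calS_{1+\eps}}4\sigma(S)^2\le C\delta^4/n^2.
\]
This gives both bounds. The last claim follows from \(|Dq|\le C\sqrt n\,|q|\).
\end{proof}

\begin{theorem}\label{th: facets}
Fix \(\eps\in(0,1)\), and recall that \(\theta=1+\ell/4\). In a smooth dispersed market, w.h.p.\ the core has dimension \(n-1\) and the following holds for all proper coalitions \(S\).
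\begin{enumerate}
\item[(a)] If \(S\) is exact, then \(|d(S)|\le\delta_{\theta+\eps}\) and \(n/3\le|S|\le2n/3\).
\item[(b)] If \(|d(S)|\le\delta_{\theta-\eps}\), there is a core element within distance \(\delta_\theta^2\) of \(z\) at which \(S\) is the only proper coalition paid exactly its worth. Thus \(S\) defines a facet.
\end{enumerate}
The number of facets and the number of exact coalitions both lie between \(n^{\theta-2\eps}\) and \(n^{\theta+2\eps}\) w.h.p.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem: count}, \(\calS_{-1}\) is empty w.h.p. Then \(Q(S)>0\) for all proper coalitions, and \(z\) is interior to the core in the space of states.

\medskip

(a) Let \(\delta=\delta_{1+\eps/2}\). If \(S\) is paid \(v(S)\) at the core element \(z+Dq+w\), Lemma~\ref{lem: loss} and Proposition~\ref{prop: location} give
\[
\frac cn|d(S)|^2\le Q(S)=-q\cdot d(S)-w(S)\le\frac Cn\big(\delta\,|d(S)|+\sqrt n\,\delta^2\big).
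\]
Hence \(|d(S)|\le Cn^{1/4}\delta=C\delta_{\theta+\eps/2}\le\delta_{\theta+\eps}\). The bound on \(|S|\) comes from Lemma~\ref{lem: orthogonal}.

\medskip

(b) Apply Lemma~\ref{lem: orthogonal} with \(\alpha=\theta\) and with \(\eps_1=\eps/(\ell+2)\) in place of \(\eps\). For a proper coalition \(T\), let \(\bar T\) be the member of \(\{T,N\setminus T\}\) that lies in \(\calH\). Define
\[
\sigma=-\frac{2Q(S)}{|\Pi_{\bar S}\xi^S|^2}\,\Pi_{\bar S}\xi^S.
\]
Then \(\sigma(N)=0\), \(\sigma(S)=-Q(S)\) and \(\sigma(N\setminus S)>0\). Moreover, \(Q(S)\le C\delta_{\theta-\eps}^2/n\) and \(|\sigma|\le3Q(S)/\sqrt n\le\delta_\theta^2\). It suffices to show that \(|\sigma(T)|<Q(T)\) for every proper coalition \(T\) with \(\bar T\ne\bar S\).
\begin{itemize}
\item[\(\circ\)] If \(\bar T\in\calS_{1-\eps_1}\), then \(\sigma(T)=0\).
\item[\(\circ\)] If \(\bar T\in\calS_\theta\setminus\calS_{1-\eps_1}\), then \(Q(T)\ge c\,\delta_{1-\eps_1}^2/n\), whereas
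\[
|\sigma(T)|\le2n^{\eps_1-1/2}Q(S)\le Cn^{\eps_1-1/2}\delta_{\theta-\eps}^2/n=Cn^{-\eps/\ell}\delta_{1-\eps_1}^2/n.
\]
\item[\(\circ\)] If \(\bar T\notin\calS_\theta\), then \(Q(T)\ge c\,\delta_\theta^2/n\), whereas \(|\sigma(T)|\le3Q(S)\le C\delta_{\theta-\eps}^2/n\).
\end{itemize}

Distinct coalitions in~(b) define distinct facets, and every facet is defined by an exact coalition. The counts follow from Lemma~\ref{lem: count}.
\end{proof}

\section{Applications to coalition formation}\label{sec: applications}

The \emph{winners} of a state \(x\) are the players with \(x_i>z_i\). We call \(x\) \emph{separated} if \(|x_i-z_i|\ge n^22^{-n/\ell}\) for all \(i\). For such states, the amounts paid are irrelevant, and only the set of winners matters.

\begin{theorem}\label{th: one-round}
Fix \(\eps\in(0,1)\). Consider a smooth dispersed market and a deterministic proper coalition \(W\).
\begin{enumerate}
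\item[(a)] If \(|W|\le(1+\ell/4-\eps)\log_2n\), then w.h.p.\ the grand coalition forms from every separated state whose set of winners is \(W\).
\item[(b)] If \(|W|\ge(1+\ell/4+\eps)\log_2n\), then w.h.p.\ it forms from none of them.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop: location}, such a state \(x\) is not in the core, and a core element pays \(i\) more than \(x_i\) if and only if \(i\notin W\). Therefore the grand coalition forms if and only if some exact coalition is disjoint from \(W\).

In case~(a), apply Lemma~\ref{lem: count} with \(L=N\setminus W\) and the ball of radius \(\delta_{\theta-\eps/2}\). We have \(K\ge cn^{\eps/2}\), so w.h.p.\ some coalition \(S\subseteq L\) falls in this ball. It is exact by Theorem~\ref{th: facets}.

In case~(b), replace \(W\) by a subset of size \(\lceil(\theta+\eps)\log_2n\rceil\), and use the ball of radius \(\delta_{\theta+\eps/2}\). Now \(K\le Cn^{-\eps/2}\), so w.h.p.\ no coalition disjoint from \(W\) falls in this ball. By Theorem~\ref{th: facets}, none is exact.
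\end{proof}

The initial state proposed in~\cite[Section~6]{steady} has a set of winners that depends on the market. It requires a separate argument.

\begin{proposition}\label{prop: equal}
In a smooth dispersed market, w.h.p.\ the grand coalition does not form from the state given by \(x_i=u^i(a^i)+\frac1n\big(v(N)-\sum_{j\in N}u^j(a^j)\big)\).
\end{proposition}

\begin{proof}
Let \(g_i=Q(\{i\})=\psi_i(d_i)\in[0,C]\), and let \(\bar g\) be the mean of these gains, so that \(x_i-z_i=\bar g-g_i\). Let \(W\) consist of the \(h=\lceil\sqrt n\rceil\) players with the smallest gains, ties being broken by index.

Suppose that some player of \(W\) has \(g_i>\bar g-1/n\). Then \(\sum_i|g_i-\bar g|=2\sum_i(\bar g-g_i)^+\le C\sqrt n\), so half of the gains lie in one of \(O(\sqrt n)\) fixed intervals of length \(C/\sqrt n\). With \(b\) frozen, \(g_i\) is a strongly convex function of \(a^i\) on \(B\). Integrating along lines, we see that it lies in a given such interval with probability at most \(Cn^{-1/4}\). By~\eqref{eq: freeze}, our supposition has probability at most \(n^C2^n(Cn^{-1/4})^{n/2-1}=o(1)\). Hence w.h.p.\ \(x_i\ge z_i+1/n\) on \(W\). By Proposition~\ref{prop: location}, \(x\) is not in the core and no core element improves a player of \(W\).

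It remains to show that \(W\) meets every exact proper coalition. For \(i\ne j\), let \(W_{ij}\subseteq W\) consist of the \(h-2\) players of \(N\setminus\{i,j\}\) with the smallest gains. It depends only on \(b\) and on the endowments of \(N\setminus\{i,j\}\). Apply~\eqref{eq: freeze} to player \(j\), then integrate over \(a^i\). The expected number of coalitions that contain \(i\), avoid \(W_{ij}\cup\{j\}\) and satisfy \(|d(S)|\le\delta_{\theta+1}\) is at most \(Cn^\ell2^{n-h}\delta_{\theta+1}^\ell\le n^C2^{-h}\). We conclude by summing over \(i,j\) and using Theorem~\ref{th: facets}.
\end{proof}

When one round is not enough, the players may try several. Let \(\eta_1,\dots,\eta_n\) be independent of the market and i.i.d., with a fixed law that has mean zero, bounded support and a bounded density. The \emph{shocked state} is
\[
x=z+\sigma,\qquad\text{where}\quad\sigma_i=\eta_i-\eta(N)/n.
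\]
We denote by \(\pi=\P(\eta_1<0)\in(0,1)\) the asymptotic share of losers.

\begin{theorem}\label{th: rounds}
In a smooth dispersed market, w.h.p.\ the shocked state \(x\) does not lie in a blind spot, and the grand coalition does not form from it. Moreover, w.h.p.,
\begin{enumerate}
\item[(a)] \(\tau(x)=2\) if \(\pi>\ell/(\ell+2)\);
\item[(b)] \(\tau(x)\ge3\) if \(\pi<\ell/(\ell+2)\);
\item[(c)] \(\tau(x)\ge e^{cn}\) if \(\pi<\ell/(2\ell+4)\).
\end{enumerate}
\end{theorem}

\begin{proof}
All the assertions below hold w.h.p. Let \(L_0=\{i\mid\sigma_i<0\}\), and put
\[
\Delta=2^{-2n/(\ell+2)},\qquad Q_*=\min\{Q(S)\mid\emptyset\ne S\subseteq L_0\}.
\]
The proof compares these two quantities.

\medskip

\noindent\emph{Step 1: the losers.} Each \(\sigma_i\) has a bounded density, so \(n^{-2}\le|\sigma_i|\le C\) for all \(i\). By the law of large numbers, \(|L_0|=(\pi+o(1))n\) and \(\sigma(L_0)\le-cn\). Conditionally on the shocks, Theorem~\ref{th: one-round} gives \(\tau(x)\ge2\).

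Given its size, \(L_0\) is uniformly distributed and independent of the market. As \(d(N)=0\), we get \(\E|d(L_0)|^2\le Cn\). Thus \(Q(L_0)\le\log n\), and \(L_0\) is aggrieved. The state \(z\in\Aug(x)\) improves all its members, so \(x\) is not in a blind spot.

We also have \(\P(|d(L_0)|>R\sqrt n)\le C/R^2\) for all \(R\). Apply Lemma~\ref{lem: count} with \(L=L_0\), conditionally on the shocks, to the two centered balls with \(K=n\) and \(K=1/n\). With Lemma~\ref{lem: loss}, this yields
\begin{equation}\label{eq: Qstar}
Q_*=2^{-(2\pi/\ell+o(1))n}.
\end{equation}

\medskip

\noindent\emph{Step 2: the augmentation cone.} The vectors \((d_i,\sigma_i)\) satisfy the assumptions of Section~\ref{sec: autarkic} with \(k=\ell+1\). We use them with \(m=n-1\). If \(T\) is aggrieved and \(\sigma(T)\ge-\Delta\), then \(Q(T)<\Delta\), so \(|d(T)|\le C\sqrt{n\Delta}\) and \(|\sigma(T)|\le\Delta\). These inequalities define a symmetric window with \(K\le Cn^{-1/2}\). By Lemma~\ref{lem: count},
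\begin{equation}\label{eq: wide}
\sigma(T)<-\Delta\quad\text{for every aggrieved coalition }T.
\end{equation}
In the other direction, we claim that every \(y\in\Aug(x)\) can be written
\begin{equation}\label{eq: thin}
y=x-\lambda\sigma+Dq+w,\qquad\lambda\ge0,\quad|q|\le\lambda n^C\sqrt\Delta,\quad|w|\le\lambda n^C\Delta,
\end{equation}
where \(q\in\R^\ell\) and \(Dq=(q\cdot d_i)_{i\in N}\).

Let \(h=n^{\ell+4}\Delta\) and \(\Omega=[-\sqrt\Delta,\sqrt\Delta]^\ell\times\{s\mid h\le|s|\le2h\}\). This is a window with \(K\ge n^3\). It has the form required in Lemma~\ref{lem: frame}, with \(\Lambda=\diag(c_1\sqrt\Delta,\dots,c_1\sqrt\Delta,c_2h)\), and we take \(\beta=2/3\). If \(T\) falls in \(\Omega\), then \(Q(T)\) and \(Q(N\setminus T)\) are at most \(C\Delta<h\). Whichever of the two has a negative sum of shocks is therefore aggrieved. Hence \(f(T)=2(y-x)(T)\) satisfies \(f(T)\sigma(T)\le0\).

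For some \(q\) and \(\lambda\), and with \(w=y-x-Dq+\lambda\sigma\), we have
\[
\omega^*:=\Pi(y-x,0)=\big(w,\ 2c_1\sqrt\Delta\,q,\ -2c_2h\lambda\big),\qquad f(T)=\langle\omega_T,\omega^*\rangle.
\]
Let \(\avg\) denote the average over the coalitions of \(\calH\) that fall in \(\Omega\). We have \(\avg f^2\ge|\omega^*|^2/2\) and \(|f|\le\sqrt{2n}\,|\omega^*|\), so \(\avg|f|\ge c|\omega^*|/\sqrt n\). The last coordinate of \(\omega_T\) has modulus at least \(1/c_2\), and its product with \(f(T)\) is nonpositive. By Lemma~\ref{lem: frame}, the vector \(\avg f(T)\omega_T\) is within \(n^{-2/3}|\omega^*|\) of \(\omega^*\). Comparing their last coordinates gives
\[
c\,|\omega^*|/\sqrt n\le2c_2h|\lambda|+n^{-2/3}|\omega^*|.
\]
Thus \(|\omega^*|\le C\sqrt n\,h|\lambda|\), which gives the bounds of~\eqref{eq: thin} with \(|\lambda|\) in place of \(\lambda\). Finally, \(0\le(y-x)(L_0)=\lambda|\sigma(L_0)|+o(|\lambda|)\) forces \(\lambda\ge0\).

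For each \(y\in\Aug(x)\), we fix such a representation, with \(\lambda=0\) for \(y=x\). The remainder \(r=Dq+w\) satisfies \(\sum_i|r_i|\le\lambda\eps_n\), where \(\eps_n=n^C\sqrt\Delta\).

\medskip

\noindent\emph{Step 3: proof of \textup{(a)}.} By~\eqref{eq: Qstar}, some coalition \(S\subseteq L_0\) has \(Q(S)\le\Delta/n\). Pick \(j\notin L_0\) and let
\[
y=z-\frac\Delta n\one^N+\Delta\one^{\{j\}}.
\]
This state belongs to \(\Aug(x)\) by~\eqref{eq: wide}, and it dominates \(x\) via \(S\). By Lemma~\ref{lem: count}, some proper coalition \(T\) has \(|d(T)|\le\delta_1\). Up to complementation, \(j\notin T\). Theorem~\ref{th: facets}(b) provides a core element that pays \(v(T)\) to \(T\) and lies within \(\delta_\theta^2<\Delta/n\) of \(z\). It dominates \(y\) via \(T\).

\medskip

\noindent\emph{Step 4: proof of \textup{(b)}.} Now \(\Delta\le e^{-cn}Q_*\). Suppose that \(y\in\Aug(x)\) dominates \(x\) via \(S\). Then \(\lambda>0\), and \(y_i-x_i\) has the sign of \(-\sigma_i\). So \(S\subseteq L_0\) and \(Q(S)\ge Q_*\). By~\eqref{eq: thin} and Lemma~\ref{lem: loss},
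\[
|r(S)|\le\lambda n^C\big(\sqrt{\Delta Q(S)}+\Delta\big)\le\lambda e^{-cn}Q(S).
\]
The condition \(y(S)\le v(S)\) reads \((1-\lambda)|\sigma(S)|\ge Q(S)+r(S)\). It implies
\[
(1-\lambda)\big(|\sigma(S)|-e^{-cn}Q(S)\big)\ge(1-e^{-cn})Q(S).
\]
The second factor on the left lies in \((0,Cn]\), so \(1-\lambda\ge cQ_*/n\).

Suppose that a core element \(z+Dq_1+w_1\) dominates \(y\) via \(T\). By Proposition~\ref{prop: location}, we may assume \(|w_1|\le\Delta\). With \(\tilde q=(q-q_1)/(1-\lambda)\), we get
\[
t_i:=\sigma_i+\tilde q\cdot d_i\le\frac{n^C\Delta}{1-\lambda}\le\frac1n\qquad\text{for all }i\in T.
\]
The coalition \(T\) is exact, so \(|T|\ge n/3\) and \(|d(T)|\le1\). The exact coalitions are polynomially many and independent of the shocks. By Hoeffding's inequality, they all satisfy \(|\sigma(T)|\le\sqrt n\log n\). Therefore
\[
\sum_{i\in T}|t_i|\le2+|t(T)|\le2+\sqrt n\log n+|\tilde q|.
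\]
But Lemma~\ref{lem: spread}(a), in dimension \(\ell+1\) and with \(\gamma=1/4\), bounds this sum from below by \(cn(1+|\tilde q|)\). This is a contradiction.

\medskip

\noindent\emph{Step 5: proof of \textup{(c)}.} Now \(\eps_n\le e^{-cn}Q_*\). Put \(\lambda_*=1-Q_*/n^2\). Let \(y,\tilde y\in\Aug(x)\) have parameters \(\lambda\le1\) and \(\tilde\lambda\), and suppose that \(\tilde y\) dominates \(y\) via \(S\). We claim that
\begin{equation}\label{eq: creep}
\tilde\lambda\le\lambda+n^3\eps_n\qquad\text{or}\qquad\tilde\lambda\le\lambda_*.
\end{equation}
Suppose that the first inequality fails. In each coordinate, \(\tilde y-y\) differs from \(-(\tilde\lambda-\lambda)\sigma\) by at most \(\eps_n(2+\tilde\lambda-\lambda)<(\tilde\lambda-\lambda)n^{-2}\). Hence \(S\subseteq L_0\). The condition \(\tilde y(S)\le v(S)\) gives \((1-\tilde\lambda)|\sigma(S)|\ge Q_*-\tilde\lambda\eps_n\), that is,
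\[
(1-\tilde\lambda)\big(|\sigma(S)|-\eps_n\big)\ge Q_*-\eps_n.
\]
As \(0<|\sigma(S)|-\eps_n\le Cn\), we obtain \(\tilde\lambda\le\lambda_*\).

By Proposition~\ref{prop: location}, a core element is within \(\eps_n\) of \(z\). Since \(|\sigma|\ge1\), its parameter is at least \(1-2\eps_n>\lambda_*\). In a negotiation, consider the first state with a parameter at least \(1-2\eps_n\), and the last state before it with a parameter at most \(\lambda_*\). By~\eqref{eq: creep}, each round between them raises the parameter by at most \(n^3\eps_n\). There are thus at least \((Q_*/n^2-2\eps_n)/(n^3\eps_n)\ge e^{cn}\) rounds.
\end{proof}

\begin{example}
Let the shocks be symmetric, so that \(\pi=1/2\). With one commodity, w.h.p.\ the core is reached in exactly two rounds. With three commodities or more, w.h.p.\ two rounds are not enough. This holds however small the fixed scale of the shocks is.
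\end{example}

\section{Concluding remarks}

In a smooth dispersed market, the aggrieved coalitions of a shocked state agree on a direction, since they all gain from moving towards the competitive payoff. This is why the state is not in a blind spot. What they lack is a coalition that can afford the destination. Only \(n^{1+\ell/4+o(1)}\) coalitions can, and each additional winner disqualifies about half of them. A second round helps if the losers contain a coalition whose loss is smaller than the slack left by the aggrieved coalitions, and this comparison produces the second threshold.

\medskip

Some questions remain open. For a share of losers strictly between \(\ell/(2\ell+4)\) and \(\ell/(\ell+2)\), we only prove \(\tau(x)\ge3\). Below this range, we do not know whether \(\tau(x)\) is finite. We have not treated the critical values of the two thresholds. Finally, our proofs use transferable utility and a fixed number of commodities, and it would be interesting to know whether the thresholds survive income effects.

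\end{document}
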